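# How Many Indices Does an Interpretable Predictor Need? Minimax Excess Risk in Misspecified Partially Linear Multi-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially linear multi-index predictor adds a function of a few linear indices to an interpretable linear score. We ask how closely a fitted predictor with $k$ indices can match the best one with $d\le k$ indices when the model may be wrong. We work with squared loss, a bounded outcome, bounded interpretable features, and a fixed number $p\ge 2d$ of sub-exponential uninterpretable features. The benchmark has a Hölder link of smoothness $s>d/2$, and the fitted link is unrestricted. Let $\rho_n=n^{-2s/(2s+d)}$ be the usual nonparametric rate. The minimax excess risk is of order $n^{-1/2}$ for $k=d$, of order $\rho_n+n^{-2/3}$ up to logarithms for $d<k<2d$, and of order $\rho_n$ for $k\ge2d$. The answer changes when the uninterpretable features are log-concave with a bounded log-density Hessian and leave residual variance in the interpretable ones. Two extra indices then give $\rho_n$ for every $d$. One extra index does not suffice when $s>d\ge2$, even for a known standard Gaussian design.

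## 1 Introduction

In fields such as medicine, a prediction rule is more likely to be used if a practitioner can inspect it. Sani, Lee, Nabi and Shpitser [1] proposed rules of the form
$$X_{\rm int}^T\psi+r(\gamma^TX_{\rm uint}).$$
The first term is a familiar score. The second is an unrestricted function of $d$ linear combinations of the remaining features, and the user chooses the structural dimension $d$. Building on [2], they derive influence functions and a double robustness property when this model is correct.

Their stated aim, however, is to approximate a regression surface that may be far more complicated than the model. This raises a question that influence functions do not answer. Over all fitting procedures, how close can one come to the best rule of this form, and how much does it help to allow a few more indices?

Two general results bear on this question. First, an estimator confined to a nonconvex class typically has excess risk at least $n^{-1/2}$, because the best element can be nearly tied with a distant one [3, 4]. Second, averaging two elements of the class removes this obstruction [5, 6, 7, 8]. The average of two $d$-index rules has $2d$ indices, so the second remedy doubles the quantity that was meant to stay small.

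Work specific to index models includes aggregation over directions in a correctly specified single-index model [9], computationally efficient agnostic learning with queries [10], and omniprediction of single-index models by multi-index models [11]. We know of no earlier result that determines the rate for a number of indices strictly between $d$ and $2d$.

In this paper we determine the rate, up to logarithms, for every number of indices. We assume bounded outcomes and interpretable features, $p\ge2d$ sub-exponential uninterpretable features, and benchmark smoothness $s>d/2$. The first extra index reduces the cost of misspecification from $n^{-1/2}$ to $n^{-2/3}$. In the worst case, further indices bring no polynomial improvement until there are $2d$ in total. For smooth log-concave features satisfying an overlap condition, the second extra index already attains the rate of the correctly specified model. These intermediate results are our contribution. The endpoints $k=d$ and $k\ge 2d$ follow the known principles above, and we prove them for completeness.

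Section 2 sets up the tradeoff and Section 3 explains the mechanism behind the rates. Section 4 states the results, Section 5 gives the examples behind the lower bounds, and Section 6 concludes. The fitting procedure and all proofs are in the Supplement.

## 2 The Tradeoff Between Structural Dimension And Performance

Write $W=X_{\rm int}\in\mathbb R^q$ and $Z=X_{\rm uint}\in\mathbb R^p$. We observe $n$ independent copies of $(W,Z,Y)$. The risk of a predictor is $R(f)=\mathbb E\{Y-f(W,Z)\}^2$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the data distribution, and $|\cdot|$ is the Euclidean norm.

Let $\|r\|_{C^s}$ be the Hölder norm on $\mathbb R^d$. It bounds the derivatives of order at most $\lceil s\rceil-1$, and the $(s-\lceil s\rceil+1)$-Hölder seminorms of those of top order. The benchmark class and the class of permitted outputs are
$$\mathcal F_d=\{w^T\psi+r(\gamma^Tz):\ |\psi|\le1,\ \gamma^T\gamma=I_d,\ \|r\|_{C^s}\le1\},$$
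$$\mathcal G_k=\{w^T\psi+r(\gamma^Tz):\ \psi\in\mathbb R^q,\ \gamma\in\mathbb R^{p\times k},\ r\text{ measurable}\}.$$
For a set $\mathcal P$ of distributions, the minimax excess risk with $k$ indices is
$$\mathcal E_n(k,\mathcal P)=\inf_{\hat f\in\mathcal G_k}\ \sup_{P\in\mathcal P}\Big\{\mathbb E R(\hat f)-\inf_{f\in\mathcal F_d}R(f)\Big\}.$$
The infimum is over all estimators with values in $\mathcal G_k$, including randomized ones. It therefore covers every choice of estimating equation and nuisance learner in [1], and every data-driven choice of dimension that does not exceed $k$.

We consider two sets of distributions. Neither restricts the form of $\mathbb E[Y\mid W,Z]$.

* $\mathcal P_{\rm all}$ contains all distributions with $|Y|\le1$, $|W|\le1$ and $\mathbb E e^{|Z|/K}\le2$.
* $\mathcal P_{\rm lc}\subset\mathcal P_{\rm all}$ adds two conditions. The vector $Z$ has a density $e^{-U}$ with $U\in C^2$ and $0\preceq\nabla^2U\preceq KI$. The overlap condition $\mathbb E\operatorname{cov}(W\mid Z)\succeq K^{-1}I$ holds.

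The constant $K$ is fixed and sufficiently large in terms of $(p,q)$. In particular, $\mathcal P_{\rm lc}$ allows $Z\sim N(0,I_p)$.

## 3 Aggregation and Projection Pursuit

This section is an informal guide to the proofs.

Suppose two $d$-index rules at distance $A$ are nearly tied. Selecting one of them from data can cost about $A/\sqrt n$. Their average has risk smaller by order $A^2$, which covers the selection error. This is the idea of Audibert's star algorithm [5], and it needs $2d$ indices.

With fewer indices we can add only one piece of the difference between the two rules. Suppose the difference is a sum of admissible pieces whose norms add up to $V$. Then some piece lowers the risk by order $A^4/V^2$. This is the greedy argument of Jones [12] and Barron [13].

A Fourier expansion gives pieces that need one extra index, with $V$ roughly constant. The resulting cost is
$$\max_{A}\{A/\sqrt n-A^4\}\asymp n^{-2/3}.$$

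The bound on $V$ is wasteful when the two rules differ only on a rare event, because a sinusoid also disturbs predictions outside that event. Under a log-concave density, a small region lies in a half-space on which the density is nowhere much larger than in the region itself. We can then spend one index on the frequency and a second on the half-space. This gives $V\approx A^{1-d/(2s)}$, which is small enough to make the selection error negligible.

## 4 The Minimax Rates

Throughout, $d,q\ge1$, $p\ge2d$ and $s>d/2$ are fixed, and
$$\rho_n=n^{-2s/(2s+d)}.$$
Positive constants $c,C$ depend only on $(p,q,d,s,K)$ and may change from line to line. All statements hold for sufficiently large $n$.

Our first result limits every improvement of [1] that keeps the structural dimension. Note that $\rho_n=o(n^{-1/2})$.

**Theorem 1.** *For $\mathcal P\in\{\mathcal P_{\rm all},\mathcal P_{\rm lc}\}$, we have $\mathcal E_n(d,\mathcal P)\asymp n^{-1/2}$.*

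For general features there is exactly one intermediate regime.

**Theorem 2.** *If $d<k<2d$, then*
$$c\,(\rho_n+n^{-2/3})\le\mathcal E_n(k,\mathcal P_{\rm all})\le C\big(\rho_n+n^{-2/3}(\log n)^{(d+2)/3}\big).$$
*If $k\ge2d$, then $\mathcal E_n(k,\mathcal P_{\rm all})\asymp\rho_n$.*

For log-concave features the intermediate regime consists of a single value of $k$.

**Theorem 3.** *If $d\ge2$, then*
$$c\big(\rho_n+n^{-2/3}(\log n)^{-s}\big)\le\mathcal E_n(d+1,\mathcal P_{\rm lc})\le C\big(\rho_n+n^{-2/3}(\log n)^{(d+2)/3}\big).$$
*If $k\ge\min(d+2,2d)$, then $\mathcal E_n(k,\mathcal P_{\rm lc})\asymp\rho_n$.*

The lower bounds hold even if the law of $(W,Z)$ is known. In Theorems 1 and 3 they hold with $Z\sim N(0,I_p)$. The upper bounds do not require knowledge of the feature distribution.

Comparing exponents gives the number of indices needed to match the rate of the correctly specified model.

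**Corollary 1.** *The smallest $k\ge d$ for which $\mathcal E_n(k,\mathcal P)=O(\rho_n)$ is as follows.*

| | $\mathcal P_{\rm all}$ | $\mathcal P_{\rm lc}$ |
|---|---|---|
| $d/2<s<d$ | $d+1$ | $d+1$ |
| $s>d$ | $2d$ | $\min(d+2,\,2d)$ |

## 5 Examples

In all examples $Y\in\{-1,1\}$. The vector $W$ is uniform on $\{\pm q^{-1/2}\}^q$ and independent of $(Z,Y)$.

### 5.1 A Rotationally Symmetric Surface

Let $Z\sim N(0,I_p)$ and let the regression function be $m_0(z)=c_0e^{-|z|^2}$, with $c_0$ small. All $d$-dimensional subspaces predict equally well. A perturbation of size $n^{-1/2}$ changes the best subspace but cannot be reliably detected. This gives Theorem 1.

### 5.2 Two Rare Subpopulations

Let $Z=(z',z'',0)$ with $z',z''\in\mathbb R^d$, and fix $z^0\in\mathbb R^d$ with $|z^0|=10$. Define
$$\Omega_1=\{|z'|\le1,\ |z''-z^0|\le1\},\qquad \Omega_2=\{|z'-z^0|\le1,\ |z''|\le1\},$$
$$\Omega_0=\{|z'|>1,\ |z''|>1,\ |(z',z'')|\le20\}.$$
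Give $(z',z'')$ a density proportional to $1_{\Omega_0}+\eta1_{\Omega_1\cup\Omega_2}$, where $\eta$ is small. Set
$$f_1=\phi(z'),\qquad f_2=\phi(z''),$$
where $\phi\ge0$ is a fixed small smooth bump supported in the unit ball.

Each subpopulation can be isolated by $d$ indices. Any projection to fewer than $2d$ dimensions mixes one of them with the majority. This gives the rate $n^{-2/3}$ in Theorem 2.

### 5.3 Oscillation in a Gaussian Tail

Let $d\ge2$ and $Z\sim N(0,I_p)$. Name the first $d+2$ coordinates $x_1,y_1,x_2,y_2,t_1,\dots,t_{d-2}$. For large $\mu$, put
$$b(x)=e^{-\mu^2(x-\mu)^2/2},\qquad\lambda=\mu^3,\qquad a=c_0\lambda^{-s},$$
$$f_i=a\,b(x_i)\cos(\lambda y_i)\prod_{l=1}^{d-2}\cos(\lambda t_l),\qquad i=1,2.$$
Each $f_i$ is concentrated in a tail and oscillates parallel to the boundary of that tail.

A rule that captures $f_1$ has one index left for $f_2$. It can see the location of $f_2$ or its oscillation, but not both. The effect resembles the invisible singularities of limited-data tomography [14], and the difficulty of approximating angular oscillation by Gaussian projections [15]. This gives the lower bound in Theorem 3.

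## 6 Conclusion

Under misspecification, no procedure that keeps the structural dimension of [1] can guarantee excess risk of smaller order than $n^{-1/2}$. In the settings of Section 2 and for $s>d$, attaining $\rho_n$ takes $d$ extra indices in general. It takes $\min(2,d)$ extra indices for smooth log-concave features with overlap.

The power of the logarithm in the intermediate rate remains undetermined. Our procedure searches a net of index matrices, so its cost is exponential in $pd$. Efficient algorithms and results for growing $p$ are left open.

## 7 Supplement

### 7.1 Preliminaries

We use the following published results.

**(F1)** If $\int e^{|v|/K}dQ\le2$, the unit ball of $C^s(\mathbb R^d)$ has $L^2(Q)$ bracketing entropy at most $C\epsilon^{-d/s}$. This is [16, Corollary 2.7.4] with a partition into unit cubes.

**(F2)** Suppose $|Y|\le1$. Let $\mathcal F$ be a class of functions bounded by 2, compact under locally uniform convergence, with bracketing entropy at most $C\epsilon^{-\alpha}$ for some $\alpha<2$. Least squares over $\mathcal F$ has expected excess risk $O(n^{-1/2})$ [16, Theorem 2.14.2]. If $\mathcal F$ is convex, the expected excess risk is $O(n^{-2/(2+\alpha)})$. The latter is [17, Theorem 2], with the modulus from [16, Lemma 3.4.2] and the inequality $\|f-f^*\|^2\le R(f)-R(f^*)$ at the minimizer $f^*$.

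**(F3)** A $2\pi$-periodic function on $\mathbb R^d$ with $C^s$ norm at most $L$ has Fourier coefficients satisfying $\sum_{|\omega|>\lambda}|c_\omega|^2\le CL^2\lambda^{-2s}$ for $\lambda\ge1$. This follows from Jackson's theorem.

**(F4)** Marginals of log-concave densities are log-concave [18].

**Lemma 1.** *Let $0<\alpha\le L$. Suppose that nonnegative numbers $(b_\omega)_{\omega\in\mathbb Z^d}$ satisfy $\sum b_\omega^2\le\alpha^2$ and $\sum_{|\omega|>\lambda}b_\omega^2\le L^2\lambda^{-2s}$ for all $\lambda\ge1$. Then*
$$\sum_{|\omega|>\lambda}b_\omega\le CL\lambda^{d/2-s}\quad(\lambda\ge1),\qquad\sum_\omega b_\omega\le C\alpha^{1-d/(2s)}L^{d/(2s)}.$$

*Proof.* For the first bound, apply Cauchy–Schwarz on dyadic shells and sum, using $s>d/2$. For the second, the terms with $|\omega|\le\lambda$ contribute at most $C\lambda^{d/2}\alpha$. Take $\lambda=(L/\alpha)^{1/s}$. ∎

### 7.2 Fitting Procedure

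Let $k>d$. Split the sample into three parts of size $\lfloor n/3\rfloor$. Let $\Gamma$ be an $n^{-2}$-net of the orthonormal $p\times d$ matrices, with at most $n^C$ elements. Set
$$B=5K\log n,\qquad\Lambda=n^{2/(s-d/2)},\qquad\ell=(\log n)/n,$$
so that $P(|Z|>B)\le n^{-4}$. Write $[x]=\max(-1,\min(1,x))$.

1. For each $\gamma\in\Gamma$, compute the least squares fit $f_\gamma$ on the first part, over the convex set of members of $\mathcal F_d$ with index matrix $\gamma$.

2. Let $\tilde f=w^T\tilde\psi+\tilde r(\tilde\gamma^Tz)$ minimize the empirical risk on the second part over $\{f_\gamma\}$. Put $\varepsilon=Y-\tilde f(W,Z)$, so that $|\varepsilon|\le3$.

3. For each $f=w^T\psi+r(\gamma^Tz)$ in $\{f_\gamma\}$, write $f-\tilde f=\Delta+D$, where
$$\Delta=w^T(\psi-\tilde\psi),\qquad D=r(\gamma^Tz)-\tilde r(\tilde\gamma^Tz).$$
Form the *atoms* of $f$, defined below.

4. Let $t$ range over the powers of two in $[n^{-C_1},n^{C_1}]$, with $C_1$ large. Let $\mathcal H$ consist of $0$ and, for every such $f$, the functions $t\Delta$ with $t\le1$ and $[tg]$ with $g$ an atom of $f$. If $k\ge2d$, also include $(f-\tilde f)/8$.

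5. Let $\hat h\in\mathcal H$ minimize the empirical mean of $h^2-\varepsilon h$ on the third part. Return $\hat f=\tilde f+\hat h$.

**Atoms of the first kind.** Fix a smooth cutoff $0\le\chi_0\le1$ that equals 1 on the unit ball and vanishes outside the ball of radius $3/2$. Let $c_\omega$ be the Fourier coefficients of $\chi_0(v/B)r(v)$ on $[-2B,2B]^d$. The atoms are
$$-\tilde r(\tilde\gamma^Tz)\qquad\text{and}\qquad\operatorname{Re}\big(c_\omega e^{i\pi\omega\cdot\gamma^Tz/(2B)}\big),\quad|\omega|\le\Lambda .$$
Each uses at most one index beyond $\tilde\gamma$.

**Atoms of the second kind**, included only if $k\ge d+2$. Choose a $p\times d$ matrix $\gamma_\perp$ such that $(\tilde\gamma,\gamma_\perp)$ has orthonormal columns whose span contains the columns of $\gamma$. Put
$$\zeta=(u,v)=(\tilde\gamma^Tz,\gamma_\perp^Tz).$$
Then $D$ is a function of $\zeta\in\mathbb R^{2d}$ with $C^s$ norm at most $C$.

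Fix a smooth $\chi\ge0$ supported in $[-1,1]^{2d}$ whose integer translates sum to 1. For $j\in\mathbb Z^{2d}$, let $\chi_j(\zeta)=\chi(B\zeta-j)$ and $\zeta_j=j/B$. Keep the $J\le CB^{4d}$ values of $j$ for which $\operatorname{supp}\chi_j$ meets $\{|\zeta|\le B\}$. These supports lie in $\{|\zeta|<2B\}$.

Let $a_{j\omega}(u)$ be the Fourier coefficients of $v\mapsto(\chi_jD)(u,v)$ on $[-2B,2B]^d$. For $\theta\in B^{-1}\mathbb Z^{2d}$ with $|\theta|\le B^2$, define
$$H_{j\theta}=\Big\{\zeta:\ \theta\cdot\zeta\ge\min_{\zeta'\in\operatorname{supp}\chi_j}\theta\cdot\zeta'\Big\}.$$
The atoms are
$$g_{j\omega\theta}=\operatorname{Re}\big(a_{j\omega}(u)e^{i\pi\omega\cdot v/(2B)}\big)\,1_{H_{j\theta}}(\zeta),\qquad|\omega|\le\Lambda .$$
Each depends only on $u$, $\omega\cdot v$ and $\theta\cdot\zeta$, so it uses at most two indices beyond $\tilde\gamma$.

It follows that $\hat f\in\mathcal G_k$. The set $\mathcal H$ has at most $n^C$ elements, each bounded by 2.

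### 7.3 Proofs For Section 4: Upper Bounds

#### 7.3.1 The Case $k=d$

If $\|\gamma-\gamma'\|_{\rm op}\le\epsilon$ and $\|r\|_{C^s}\le1$, then
$$|r(\gamma^Tz)-r(\gamma'^Tz)|\le C(\epsilon|z|)^{\min(s,1)}.\tag{1}$$
Take nets in $\psi$ and $\gamma$, and apply (F1) at each net point. This shows that $\mathcal F_d$ has bracketing entropy at most $C\epsilon^{-d/s}$. The first part of (F2) gives the upper bound in Theorem 1.

#### 7.3.2 The Greedy Step

Let $f^\circ$ minimize $R$ over $\{f_\gamma\}$. Apply the convex part of (F2) at the net point nearest to the index matrix of a best member of $\mathcal F_d$. Together with (1) and $s>1/2$, this gives
$$\mathbb ER(f^\circ)-\inf_{\mathcal F_d}R\le C\rho_n+C/n\le C\rho_n.\tag{2}$$
From now on, $\Delta$, $D$ and the atoms refer to $f=f^\circ$. Put
$$A=\|f^\circ-\tilde f\|,\qquad M=\min_{h\in\mathcal H}\{3\|h\|^2-2\langle\varepsilon,h\rangle\}\le0.$$

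**Lemma 2.** *With probability at least $1-2/n$,*
$$R(\hat f)-R(f^\circ)\le C(A\sqrt\ell+\ell)+M.\tag{3}$$
*Moreover, the following hold deterministically.*

*(a) If $k\ge2d$, then $M\le-cA^2$.*

*(b) Suppose $A^2\ge24/n$. Suppose also that atoms $g_1,\dots,g_N$ and a number $V\le n$ satisfy*
$$\mathbb E\Big|D-\sum_ig_i\Big|\le\frac1n,\qquad\max\Big(A,\ \|\Delta\|,\ \sum_i\|g_i\|\Big)\le V.$$
*Then $M\le-cA^4/V^2$.*

*Proof.* Condition on the first part of the sample. The difference between the losses of $f_\gamma$ and $f^\circ$ is bounded, and its variance is at most $C\|f_\gamma-f^\circ\|^2$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$,
$$R(\tilde f)-R(f^\circ)\le C(A\sqrt\ell+\ell).$$

Now condition on the second part as well. Let $Q(h)=\mathbb E(2h^2-2\varepsilon h)$, and let $\hat Q$ be its empirical version on the third part. Since $|2h^2-2\varepsilon h|\le10|h|$, the same argument shows that, with probability at least $1-1/n$,
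$$|\hat Q(h)-Q(h)|\le\|h\|^2+C\ell\qquad\text{for all }h\in\mathcal H.$$
On this event,
$$R(\hat f)-R(\tilde f)=Q(\hat h)-\|\hat h\|^2\le\hat Q(\hat h)+C\ell=\min_h\hat Q(h)+C\ell\le M+C\ell .$$
This proves (3).

Because $R(f^\circ)\le R(\tilde f)$, we have
$$\langle\varepsilon,\Delta+D\rangle\ge A^2/2.\tag{4}$$
Taking $h=(\Delta+D)/8$ gives $M\le-5A^2/64$, which proves (a).

For (b), first suppose $\langle\varepsilon,\Delta\rangle\ge A^2/4$. Take $h=t\Delta$ with $t$ a power of two in $[A^2/(24V^2),A^2/(12V^2)]$. Then $n^{-3}\le t\le1$, and
$$M\le3t^2V^2-tA^2/2\le-A^4/(96V^2).$$

Otherwise, (4) gives $\langle\varepsilon,D\rangle\ge A^2/4$. Hence $\sum_i\langle\varepsilon,g_i\rangle\ge A^2/4-3/n\ge A^2/8$, and some $g=g_i$ satisfies
$$\langle\varepsilon,g\rangle\ge\frac{A^2}{16}\Big(\frac{\|g\|}V+\frac1N\Big).$$
In particular, $A^2/(48N)\le\|g\|\le V$. Choose a power of two $t$ such that $y=t\|g\|$ lies in $[A^2/(288V),A^2/(144V)]$. The bounds on $\|g\|$ place $t$ in $[n^{-C_1},n^{C_1}]$.

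Using $|x-[x]|\le x^2$ and $|\varepsilon|\le3$, we obtain
$$M\le3\|[tg]\|^2-2\langle\varepsilon,[tg]\rangle\le9y^2-\frac{A^2}{8V}\,y\le-\frac{A^2}{16V}\,y\le-c\,\frac{A^4}{V^2}.\qquad∎$$

All risks here are bounded, so the exceptional event contributes $O(1/n)$ to the expected excess risk. If $A^2<24/n$, the right side of (3) is at most $C\ell$. We may therefore assume $A^2\ge24/n$ below.

#### 7.3.3 Upper Bounds in Theorem 2

For $k\ge2d$, Lemma 2(a) bounds the right side of (3) by $C\ell=o(\rho_n)$. With (2), this gives the claim.

For $k\ge d+1$, use all atoms of the first kind. After rescaling to period $2\pi$, the function $\chi_0(v/B)r(v)$ is bounded by 1 and has $C^s$ norm at most $CB^s$. By (F3) and Lemma 1,
$$\sum_\omega|c_\omega|\le CB^{d/2},\qquad\sum_{|\omega|>\Lambda}|c_\omega|\le CB^sn^{-2}.$$
On $\{|Z|\le B\}$, the atoms sum to $D$ up to an error $CB^sn^{-2}$. Elsewhere the error is at most $CB^{d/2}$, and this event has probability at most $n^{-4}$.

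Lemma 2(b) thus applies with $V=CB^{d/2}$. The right side of (3) is at most
$$C\ell+\sup_{A\ge0}\{CA\sqrt\ell-cA^4/V^2\}\le C\ell^{2/3}V^{2/3}\le Cn^{-2/3}(\log n)^{(d+2)/3}.$$
Together with (2), this proves the bound. Since $\mathcal P_{\rm lc}\subset\mathcal P_{\rm all}$, both bounds also apply in Theorem 3.

#### 7.3.4 Upper Bound in Theorem 3 for $k\ge d+2$

Let $P\in\mathcal P_{\rm lc}$. The overlap condition gives $A^2\ge|\psi-\tilde\psi|^2/K$. Hence
$$\|\Delta\|+\|D\|\le CA.\tag{5}$$

*The marginal density.* Let $\varphi=e^{-U_0}$ be the density of $\zeta$. By (F4), $U_0$ is convex.

Fix the coordinates of $z$ orthogonal to $\zeta$. Then $e^{K|\zeta|^2/2-U(z)}$ is log-convex in $\zeta$, and by Hölder's inequality so is its integral over those coordinates. Thus $K|\zeta|^2/2-U_0$ is also convex, and $\nabla U_0$ exists and is $K$-Lipschitz.

Integration by parts gives $\mathbb E\nabla U_0(\zeta)=0$. Hence $|\nabla U_0(0)|\le K\,\mathbb E|Z|\le C$, and $|\nabla U_0|\le CB$ on $\{|\zeta|\le2B\}$. The support of $\chi_j$ lies within distance $C/B$ of $\zeta_j$, so
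$$\varphi\ge c\,\varphi(\zeta_j)\quad\text{on }\operatorname{supp}\chi_j.\tag{6}$$

*The half-spaces.* Let $\theta_j$ be a point of $B^{-1}\mathbb Z^{2d}$ nearest to $\nabla U_0(\zeta_j)$. Then $|\theta_j|\le CB\le B^2$. Write $H_j=H_{j\theta_j}$ and $g_{j\omega}=g_{j\omega\theta_j}$.

If $\zeta\in H_j$, then $\theta_j\cdot(\zeta-\zeta_j)\ge-C$. If also $|\zeta|\le B$, replacing $\theta_j$ by $\nabla U_0(\zeta_j)$ changes this inner product by at most $C$. Convexity of $U_0$ then gives
$$\varphi\le C\varphi(\zeta_j)\quad\text{on }H_j\cap\{|\zeta|\le B\}.\tag{7}$$

*Approximation.* For each $u$, the function $v\mapsto\chi_jD$, rescaled to period $2\pi$, has $C^s$ norm at most $CB^{2s}$. By (F3), with $L=CB^{2s}$,
$$\sup_u\sum_{|\omega|>\lambda}|a_{j\omega}(u)|^2\le L^2\lambda^{-2s}\qquad(\lambda\ge1).\tag{8}$$
Since $H_j$ contains $\operatorname{supp}\chi_j$, the untruncated series $\sum_\omega g_{j\omega}$ equals $\chi_jD$ on $\{|\zeta|\le B\}$.

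Apply Lemma 1 for each fixed $u$. The error $|D-\sum_j\sum_{|\omega|\le\Lambda}g_{j\omega}|$ is at most $CJLn^{-2}$ on $\{|\zeta|\le B\}$, and at most $CJL$ everywhere. Its expectation is therefore at most $1/n$.

*The sum of norms.* By Parseval's identity,
$$S_j(u):=\sum_\omega|a_{j\omega}(u)|^2=(4B)^{-d}\int(\chi_jD)^2(u,v)\,dv\le C.$$
Using (7), then (6), then (5),
$$\sum_\omega\|g_{j\omega}\|^2\le\mathbb E[S_j(u)1_{H_j}]\le Cn^{-4}+C\varphi(\zeta_j)(2B)^d\!\int S_j(u)\,du\le Cn^{-4}+C\|D\|^2\le CA^2.$$
By (8), also $\sum_{|\omega|>\lambda}\|g_{j\omega}\|^2\le L^2\lambda^{-2s}$. Lemma 1 now gives $\sum_\omega\|g_{j\omega}\|\le CB^dA^{1-d/(2s)}$.

Sum over $j$, and use (5) and $A\le4$. Lemma 2(b) applies with
$$V=CB^{5d}A^{1-d/(2s)}.$$
The right side of (3) is then at most
$$C\ell+\sup_{A\ge0}\{CA\sqrt\ell-cB^{-10d}A^{2+d/s}\}\le C(\log n)^C\,n^{-(2s+d)/(2s+2d)}.$$
This is $o(\rho_n)$, because $(2s+d)^2>2s(2s+2d)$. With (2), the proof is complete. ∎

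### 7.4 Proofs For Section 4: Lower Bounds

Take $W$ and $Y$ as in Section 5, with $\mathbb E[Y\mid Z]=m(Z)$ and $|m|\le1/2$. For a subspace $S$, let $T_S$ denote conditional expectation given the projection of $Z$ onto $S$. If the indices of $f\in\mathcal G_k$ lie in $S$, then
$$R(0)-R(f)=2\langle m,f\rangle-\|f\|^2\le\|T_Sm\|^2.\tag{9}$$

Consider two regression functions $m_\pm$ with a common design. The Kullback–Leibler divergence between the two $n$-samples is at most $\frac43n\|m_+-m_-\|^2$. If $n\|m_+-m_-\|^2\le1/4$, Pinsker's inequality bounds their total variation distance by $1/2$.

Let $e_\pm(f)$ be the excess risks of $f$ over $\mathcal F_d$ under the two distributions. Suppose that, for every $f\in\mathcal G_k$, the numbers $e_\pm(f)+G'$ are nonnegative and have sum at least $\Theta$. Integrating against the minimum of the two sample densities gives Le Cam's bound
$$\mathcal E_n(k,\mathcal P)\ge\Theta/4-G'\tag{10}$$
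for every $\mathcal P$ containing both distributions.

#### 7.4.1 The Term $\rho_n$

This is the classical bound for a correctly specified model [19]. Let $Z\sim N(0,I_p)$. Divide $[0,1]^d$, in the first $d$ coordinates, into cubes of side $\tau\asymp n^{-1/(2s+d)}$. Put a smooth bump of height $\pm c\tau^s$ in each cube.

For small $c$, these regression functions lie in $\mathcal F_d$, so the excess risk is $\|\hat f-m\|^2$. Flipping one sign has divergence at most $Cc^2n\tau^{2s+d}$. Assouad's lemma gives $\mathcal E_n(k,\mathcal P_{\rm lc})\ge c\rho_n$ for all $k$, and hence the same bound for $\mathcal P_{\rm all}$.

#### 7.4.2 Lower Bound in Theorem 1

Use the example of Section 5.1. For a $d$-dimensional subspace $S$ with orthonormal basis $\gamma$,
$$T_Sm_0=c_03^{-(p-d)/2}e^{-|\gamma^Tz|^2}.$$
Its squared norm $\Phi$ does not depend on $S$. Fix two distinct such subspaces $S_+$ and $S_-$, and put
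$$h=T_{S_+}m_0-T_{S_-}m_0\ne0,\qquad m_\pm=m_0\pm\delta h,\qquad\delta=n^{-1/2}.$$
For small $c_0$, we have $|m_\pm|\le1/2$ and $\|h\|\le1/4$.

Averaging over Gaussian coordinates preserves bounds on derivatives. So, for small $c_0$, the functions $T_Sm_0$ and $T_Sm_\pm$ lie in $\mathcal F_d$ for every $d$-dimensional $S$. By (9), $e_\pm(f)\ge0$ for all $f\in\mathcal G_d$.

Under $m_\pm$, the predictor $T_{S_\pm}m_0$ lowers the risk from $R(0)$ by $\Phi+\delta\|h\|^2$. For every $d$-dimensional $S$,
$$\|T_Sm_+\|^2+\|T_Sm_-\|^2\le2\Phi+2\delta^2\|h\|^2.$$
By (9), $e_+(f)+e_-(f)\ge2(\delta-\delta^2)\|h\|^2$. Now (10) gives $\mathcal E_n(d,\mathcal P_{\rm lc})\ge cn^{-1/2}$. ∎

#### 7.4.3 A Lemma on Near Ties

Extra indices can make the excess risk negative. The next lemma shows that a tie remains costly when this gain is small.

**Lemma 3.** *Let $f_1,f_2$ be functions of $Z$ with $2f_i\in\mathcal F_d$, $|f_i|\le1/8$, $\|f_1\|=\|f_2\|=A\ge n^{-1/2}$ and $|\langle f_1,f_2\rangle|\le G$. Suppose every subspace of dimension at most $k$ lies in a subspace $S$ for which $T=T_S$ satisfies*
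$$\|Tf_1\|^2+\|Tf_2\|^2\le A^2+G,\qquad|\langle Tf_1,Tf_2\rangle|\le G.\tag{11}$$
*If the design is allowed by $\mathcal P\in\{\mathcal P_{\rm all},\mathcal P_{\rm lc}\}$, then*
$$\mathcal E_n(k,\mathcal P)\ge\frac{A}{8\sqrt n}-8G.$$

*Proof.* Put $\delta=1/(8A\sqrt n)\le1$ and $m_\pm=(1\pm\delta)f_1+(1\mp\delta)f_2$. Then $|m_\pm|\le1/4$ and $n\|m_+-m_-\|^2\le1/4$.

The benchmark $(1+\delta)f_1$ under $m_+$, and the benchmark $(1+\delta)f_2$ under $m_-$, each lower the risk by at least $(1+\delta)^2A^2-2G$. For $f\in\mathcal G_k$, (9) and (11) give
$$e_\pm(f)\ge(1+\delta)^2A^2-(1\pm\delta)^2\|Tf_1\|^2-(1\mp\delta)^2\|Tf_2\|^2-4G.$$
Hence $e_\pm\ge-8G$ and $e_++e_-\ge4\delta A^2-12G$. Apply (10) with $G'=8G$ and $\Theta=4\delta A^2$. ∎

#### 7.4.4 Lower Bound in Theorem 2

Use the example of Section 5.2. Almost surely, $f_i$ vanishes outside $\Omega_i$. Thus $A^2\asymp\eta$, $\mathbb Ef_i\le C\eta$ and $\langle f_1,f_2\rangle=0$.

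A subspace of dimension $k<2d$ is orthogonal to some unit vector $\nu=(\nu',\nu'',0)$. Let $T=T_{\nu^\perp}$, which averages along lines in direction $\nu$. By symmetry, we may assume $|\nu''|\ge1/\sqrt2$.

Let $z\in\Omega_2$ and $3\le t\le4$. Then
$$|z''+t\nu''|\ge3/\sqrt2-1>1,\qquad|z'+t\nu'|\ge5,\qquad|z+t\nu|\le16,$$
so $z+t\nu\in\Omega_0$. Every line in direction $\nu$ that meets $\Omega_2$ therefore spends length at least 1 in $\Omega_0$. It spends length at most 3 in $\Omega_2$. Hence $0\le Tf_2\le C\eta$, and
$$\|Tf_2\|^2=\langle f_2,Tf_2\rangle\le C\eta^2,\qquad0\le\langle Tf_1,Tf_2\rangle=\langle f_1,Tf_2\rangle\le C\eta^2.$$
Since $\|Tf_1\|\le A$, condition (11) holds with $G=C\eta^2$.

Lemma 3 gives the lower bound $c\sqrt{\eta/n}-C\eta^2$. Taking $\eta$ to be a small multiple of $n^{-1/3}$ yields $cn^{-2/3}$. With Section 7.4.1, this proves the lower bounds in Theorem 2. ∎

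#### 7.4.5 Lower Bound in Theorem 3

Use the example of Section 5.3. For small $c_0$, we have $2f_i\in\mathcal F_d$ and $|f_i|\le1/8$. A subspace of dimension at most $d+1$ is orthogonal to some unit vector $\nu$ supported on the first $d+2$ coordinates. Let $T=T_{\nu^\perp}$.

*Decomposition.* Let $\Xi_i$ be the set of $N=2^{d-1}$ vectors with entries $\pm\lambda$ in the coordinates $y_i,t_1,\dots,t_{d-2}$ and zeros elsewhere. Then
$$f_i=\frac aN\sum_{\xi\in\Xi_i}g_\xi,\qquad g_\xi(z)=b(x_i)\,e^{\mathrm i\,\xi\cdot z}.$$
We use the identity $b(x)=\mathbb Ee^{\mathrm i\,\kappa(x-\mu)}$ with $\kappa\sim N(0,\mu^2)$. It writes $g_\xi$ as an average of plane waves whose frequencies differ from $\xi$ only in the coordinate $x_i$.

*Three estimates.* Let $\Pi=I-\nu\nu^T$. For any frequency $\xi$,
$$Te^{\mathrm i\,\xi\cdot z}=e^{-(\nu\cdot\xi)^2/2}\,e^{\mathrm i\,\xi\cdot\Pi z}.$$
Therefore, for any $\xi,\xi'$,
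$$|\langle Te^{\mathrm i\,\xi\cdot z},Te^{\mathrm i\,\xi'\cdot z}\rangle|=e^{-\{|\Pi(\xi-\xi')|^2+(\nu\cdot\xi)^2+(\nu\cdot\xi')^2\}/2}\le e^{-|\xi-\xi'|^2/4}.$$
Distinct elements of $\Xi_1\cup\Xi_2$ differ by at least $\lambda$ in a coordinate other than $x_1,x_2$. Averaging over the auxiliary frequencies gives
$$|\langle Tg_\xi,Tg_{\xi'}\rangle|\le e^{-\lambda^2/4}\qquad(\xi\ne\xi').\tag{12}$$
The same bound holds with $T$ replaced by the identity.

Next, for $\xi\in\Xi_i$,
$$|Tg_\xi|\le\mathbb Ee^{-(\nu\cdot\xi+\kappa\nu_{x_i})^2/2}\le e^{-(\nu\cdot\xi)^2/(4\mu^2)}.$$
Hence
$$\|Tg_\xi\|^2\le e^{-2\mu^2}\qquad\text{whenever }|\nu\cdot\xi|\ge2\mu^2.\tag{13}$$

Finally, $|Tg_\xi|\le Tb(x_i)$, so
$$\|Tg_\xi\|^2\le\beta(1-\nu_{x_i}^2).\tag{14}$$
Here $\beta(\varrho)=\mathbb E\,b(X)b(X')$ for jointly Gaussian standard variables $X,X'$ with correlation $\varrho$. With $\sigma=1/\mu$, a Gaussian integral gives
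$$\beta(\varrho)=\frac{\sigma^2}{\sqrt{(1+\sigma^2)^2-\varrho^2}}\exp\Big(-\frac{\mu^2}{1+\sigma^2+\varrho}\Big).$$
Put $\beta_1=\beta(1)\asymp\mu^{-1}e^{-\mu^2/2}$. For $\varrho\in[0,1]$, the formula shows that
$$\beta(\varrho)\le\beta_1e^{-\mu^2(1-\varrho)/9},\qquad\beta(\varrho)=O(\beta_1^2)\ \text{ if }\varrho=O(\mu^{-2}).\tag{15}$$

Both $e^{-\lambda^2/4}$ and $e^{-2\mu^2}$ are $O(\beta_1^2)$. By (12), the inner products $\langle f_1,f_2\rangle$ and $\langle Tf_1,Tf_2\rangle$ are $O(a^2\beta_1^2)$, and
$$A^2=\frac{a^2}N\beta_1+O(a^2\beta_1^2),\qquad\|Tf_i\|^2=\frac{a^2}{N^2}\sum_{\xi\in\Xi_i}\|Tg_\xi\|^2+O(a^2\beta_1^2).$$

*Verification of (11).* Call $\nu$ *$i$-small* if its coordinates $x_i,y_i,t_1,\dots,t_{d-2}$ are all at most $3/\mu$ in absolute value.

We first claim that if $\nu$ is not $i$-small, then
$$\|Tf_i\|^2\le A^2/2+O(a^2\beta_1^2).$$
If $|\nu_{x_i}|>3/\mu$, this follows from (14) and (15). Otherwise another of these coordinates exceeds $3/\mu$ in absolute value. Pair the elements of $\Xi_i$ by flipping the sign in that coordinate. At least one member of each pair has $|\nu\cdot\xi|\ge3\lambda/\mu=3\mu^2$. Apply (13) to that member, and $\|Tg_\xi\|^2\le\beta_1$ to the other. This proves the claim.

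So (11) holds with $G=Ca^2\beta_1^2$ when $\nu$ is neither 1-small nor 2-small.

Now suppose $\nu$ is 1-small. There are two cases.

* If $|\nu_{y_2}|\ge3d/\mu$, every $\xi\in\Xi_2$ has $|\nu\cdot\xi|\ge\lambda\{3d-3(d-2)\}/\mu=6\mu^2$, and (13) applies.
* Otherwise $1-\nu_{x_2}^2\le9(d+d^2)/\mu^2$, and (14) and (15) apply.

In both cases $\|Tf_2\|^2=O(a^2\beta_1^2)$, while $\|Tf_1\|\le A$. The 2-small case is symmetric. Thus (11) always holds with
$$G=Ca^2\beta_1^2\asymp A^4/a^2.$$

*Choice of $\mu$.* The ratio $A^3/a^2\asymp a\beta_1^{3/2}$ is continuous in $\mu$ and tends to zero. We can therefore choose $\mu$ so that $A^3/a^2=c_1n^{-1/2}$, with $c_1$ a small constant. Then $\mu^2\asymp\log n$, $A\ge n^{-1/2}$ and $8G\le A/(16\sqrt n)$. Lemma 3 gives
$$\mathcal E_n(d+1,\mathcal P_{\rm lc})\ge\frac{A}{16\sqrt n}\asymp a^{2/3}n^{-2/3}\asymp n^{-2/3}(\log n)^{-s}.$$
With Section 7.4.1, this completes the proof of Theorem 3. ∎
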